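# Learning Algebraic Sets at the Parametric Rate under Unknown Point-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-compensated surface fitting assumes that one noise law corrupts every point. We study noise that is rotation invariant at each point and otherwise arbitrary: its law may change from point to point, may be large, and need not have any moments. From $L$ samples in $\mathbb R^n$, we recover the polynomials that define an $m$-dimensional algebraic set at the optimal rate $L^{-1/2}$, and we consistently recover the joint law of position and noise magnitude. The rate holds for every algebraic set when $n\ge 2m+2$, and for generic complete intersections, including space curves, when $n\ge m+2$. Both thresholds are sharp. For every $n$ with $m+2\le n\le 2m+1$, some algebraic set cannot be estimated at this rate, and closed hypersurfaces are not identifiable. The proof constructs differential operators in the frequency variable that detect the set and commute with every isotropic noise.

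## I. Introduction

An implicit model describes a point cloud by the polynomials that vanish on it. Noise biases the moment matrix from which these polynomials are computed. The RAIN-FIT method of Sleem, Kiani and Lagoa [1] removes the bias and aims to learn the noise along with the surface. It takes the noise law to be the same at every point and known up to a few parameters. In practice, the accuracy of a measurement often depends on where it is taken. This paper asks what can be learned, and how fast, when each point has its own unknown noise law.

### A. Related Works

Moment correction for implicit models goes back at least to adjusted least squares [2], [3]. Almost sure convergence for a broad class of features is stated in [1]. González-Sanz et al. [4] obtain the rate $L^{-1/2}$ for the vanishing polynomials of general algebraic sets under Gaussian noise with known covariance.

Gassiat, Le Corff and Lehéricy [5] allow an unknown noise law, provided that the noise is independent of the signal and splits into independent blocks. That model gives an almost parametric rate for the radius of a sphere [6] and logarithmic rates for general supports [7].

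Landa and Cheng [8] allow point-dependent sub-Gaussian noise, with an ambient dimension that grows with the sample size. Identifiability of Gaussian mixtures with varying means and variances is studied in [9], [10]. We know of no parametric rate for a general class of curved sets in fixed dimension under unknown point-dependent noise.

We borrow several ideas. Eliminating a nuisance parameter attached to each observation is the problem of Neyman and Scott [11], and doing so with linear operators is the idea of functional differencing [12]. Uniqueness for sources on thin sets, our Lemma 2, is classical in inverse problems; see [13], [14] for related statements. Harmonic functions of complex null directions are used to locate point sources in [15]. The filtration arguments in Lemma 1 are standard tools for rings of differential operators [16].

### B. Key Contributions

For an algebraic set of dimension $m$ in $\mathbb R^n$, we prove the following.

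| Ambient dimension | Recovery under point-dependent isotropic noise |
|---|---|
| $n\ge 2m+2$ | Rate $L^{-1/2}$ for every set and every sampling law (Theorems 1, 2) |
| $m+2\le n\le 2m+1$ | Always consistent; rate $L^{-1/2}$ generically (Theorems 1, 2), but not always (Theorem 3) |
| $n=m+1$ | Smooth closed hypersurfaces are not identifiable (Theorem 4) |

The main result is the rate. Its proof turns a geometric condition on one complex line into exact estimating equations that are valid for all the noise laws at once. The estimator needs only a degree bound and a ball containing the noiseless points.

**Notation:** We take $n\ge2$ and write $[r]=\{1,\dots,r\}$. The closed unit ball is $\mathbb B$, and $\mathcal H^s$ is Hausdorff measure. The product $\xi\cdot\zeta=\sum\xi_j\zeta_j$ is bilinear, also for complex vectors. The space $\mathcal P_\gamma$ of real polynomials of degree at most $\gamma\ge1$ has dimension $N$ and carries the Euclidean norm of the coefficients. For subspaces of $\mathcal P_\gamma$, $Z(W)$ is the real zero set of $W$, and $d(W,W')\le1$ is the operator norm of the difference of the orthogonal projections.

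## II. Surface Learning

We observe $L$ independent copies of
$$y=x+R\,\omega,\qquad (x,R)\sim\pi. \tag{1}$$
Here $\pi$ is any law on $\mathbb B\times[0,\infty)$, and $\omega$ is uniform on the unit sphere and independent of $(x,R)$. Equivalently, the conditional law of the noise given $x$ is rotation invariant. Any other known ball can be reduced to $\mathbb B$ by scaling and translation. Let $\mu$ be the law of $x$ and $P_\pi$ the law of $y$.

### A. Surface Learning with Noiseless Data

Let $\mathbf b(x)$ list the monomials in $\mathcal P_\gamma$. As in [1], the target is the null space of $\mathbb E[\mathbf b(x)\mathbf b(x)^\top]$, which is
$$W(\pi)=\{f\in\mathcal P_\gamma:\ f=0\text{ on }\operatorname{supp}\mu\}.$$
We call $\pi$ *admissible* if $\dim Z(W(\pi))\le n-2$.

**Problem 1.** Given a sample from $P_\pi$, with $\pi$ admissible, estimate $W(\pi)$ and $\pi$.

### B. Challenges Imposed by Point-Dependent Noise

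The bias of $\mathbf b(y)\mathbf b(y)^\top$ now involves the unknown mixed moments $\mathbb E[R^{2j}x^\alpha]$, which may be infinite. We therefore use characteristic functions.

Put $\Lambda(s)=\mathbb E\,e^{is\omega_1}$. This function is smooth, real and even, with $|\Lambda|\le1$, $\Lambda(0)=1$ and $\Lambda(\infty)=0$. The characteristic function of $y$ is
$$\varphi_\pi(t)=\int e^{it\cdot x}\,d\mu_{|t|}(x),\qquad \mu_k(dx)=\int_{R\ge0}\Lambda(kR)\,\pi(dx,dR). \tag{2}$$
Thus each frequency sphere $|t|=k$ sees a different unknown signed measure $\mu_k$. All these measures live on $\operatorname{supp}\mu$, and $\mu_k\to\mu$ in total variation as $k\to0$.

## III. The Fitting Algorithm

### A. Motivation

**Example 1.** Let $x$ lie on the circle $x_1^2+x_2^2=\varrho^2$, $x_3=0$, and let $\mathbb ER^2<\infty$. The polynomial $y_1^2+y_2^2-2y_3^2$ is harmonic, so its expectation is $\varrho^2$ whatever the noise. The radius can therefore be estimated at rate $L^{-1/2}$.

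If some points also lie on the axis of the circle, this rate can become unattainable (Theorem 3). The axis meets the complex line $(\varrho,0,0)+s(1,0,i)$, which is normal to the circle and has a direction $\xi$ with $\xi\cdot\xi=0$. The following condition excludes such second intersections.

### B. Conditions on the Zero Set

A point $x\in Z(W)$ is *unobstructed* for $W$ if there are $f_1,f_2\in W$ with orthonormal gradients $\alpha,\beta$ at $x$ such that, for $\xi=\alpha+i\beta$:

1. the polynomials $s\mapsto f(x+s\xi)$, $f\in W$, have no common complex root other than $0$;
2. at least one of them has degree $\gamma$.

In geometric terms, some null normal line through $x$ meets the complex zero set nowhere else, not even at infinity.

An admissible law $\pi$ is *regular* if every $f\in\mathcal P_\gamma$ that vanishes at all unobstructed points of $\operatorname{supp}\mu$ belongs to $W(\pi)$. This holds, for instance, if $\mu$-almost every point is unobstructed. Regularity depends only on $\operatorname{supp}\mu$ and places no restriction on the noise. Section V verifies it.

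### C. Noise Compensation with Rotation Fields

The rotation fields $\xi_j\partial_{\xi_l}-\xi_l\partial_{\xi_j}$ commute with radial functions, and hence with the noise factor in (2). We combine them into operators that annihilate $e^{\xi\cdot x}$ whenever $x$ lies on the zero set.

Fix a basis $g_1,\dots,g_r$ of $W$. The subspaces near $W$ are parametrized smoothly by
$$W_a=\operatorname{span}\{g_l^a\},\qquad g_l^a=g_l+a_l,\qquad a\in(W^\perp)^r.$$

**Lemma 1.** *Let $x^\circ$ be unobstructed for $W$, with direction $\xi^\circ$. There is $c\in\mathbb C^r$ such that, for each $j_0\in[r]$, there exist:*

- *an operator $A^a$ in the algebra generated by the rotation fields and the polynomials in $(a,\xi)$;*
- *an integer $\nu\ge1$ and polynomials $q_l(a,x,\xi)$, $l\in[r]$, of degree at most $\nu$ in $\xi$;*
- *a number $\kappa\neq0$,*

*for which*
$$A^ae^{\xi\cdot x}=\sum_l q_l(a,x,\xi)\,g^a_l(x)\,e^{\xi\cdot x}, \tag{3}$$
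*and the parts $q_l^{\rm top}$ of degree $\nu$ in $\xi$ satisfy*
$$q_l^{\rm top}(0,x^\circ,\xi^\circ)=\kappa\big(\delta_{j_0l}-c_l\;\xi^\circ\!\cdot\nabla g_{j_0}(x^\circ)\big). \tag{4}$$

*Proof.* Relabel so that $\xi^\circ_n\neq0$ and $g_1$ has degree $\gamma$ along the line. Let $F(a,\cdot)$ be the homogeneous part of degree $\gamma$ of $g_1^a$, so that $F(0,\xi^\circ)\ne0$. Put
$$\mathsf C=\mathbb C\Big[a,\xi,\frac1{\xi_nF(a,\xi)}\Big],\qquad \mathsf B=\mathsf C[x],\qquad I=(g_1^a,\dots,g_r^a)\subset\mathsf B,$$
$$w_j=x_j-\frac{\xi_j}{\xi_n}x_n\quad(j<n),\qquad \mathsf O=\mathsf C[w_1,\dots,w_{n-1}].$$
Then $\mathsf B=\mathsf O[x_n]$ and $x=(w,0)+x_n\xi/\xi_n$. Grade these rings by homogeneity in $\xi$. The *base point* is $(a,x,\xi)=(0,x^\circ,\xi^\circ)$.

*Step 1: a commutative relation.* As a polynomial in $x_n$ over $\mathsf O$, $g_1^a$ has the invertible leading coefficient $F(a,\xi)/\xi_n^\gamma$. Hence $\mathsf B/I$ is a finite $\mathsf O$-module.

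Let $\mathfrak m\subset\mathsf O$ be the maximal ideal of the base point. On the line $x^\circ+\mathbb C\xi^\circ$, the $g_l$ have $x^\circ$ as their only common root. This root is simple because $\xi^\circ\cdot\nabla f_1(x^\circ)=1$. Therefore $\mathsf B/(I+\mathfrak m\mathsf B)=\mathbb C$.

Nakayama's lemma, applied to $\mathsf B/(\mathsf O+I)$, gives $\rho\in\mathsf O$, nonzero at the base point, with
$$\rho\,\mathsf B\subset\mathsf O+I. \tag{5}$$
Passing to a homogeneous component and multiplying by a power of $\xi_n$, we may take $\rho$ of degree zero. By (5), there are $\rho'\in\mathsf O$ and $c'_l\in\mathsf B$, all of degree zero, with
$$\ell:=\rho x_n+\rho'=\sum_lc'_lg_l^a.$$
Substituting $\rho x_n=\ell-\rho'$ gives $\rho^\gamma g_{j_0}^a=\sigma+Q\ell$, where $\sigma\in\mathsf O$ and $Q\in\mathsf B$ have degree zero. Thus
$$\sigma=\sum_lq_l^0g_l^a\in\mathsf O\cap I,\qquad q_l^0=\rho^\gamma\delta_{j_0l}-Qc'_l.$$
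Differentiate $\rho^\gamma g_{j_0}^a=\sigma+Q\ell$ in $x_n$, with $w$ fixed, at the base point, where $\ell=0$. This yields $Q=\rho^{\gamma-1}\xi^\circ\cdot\nabla g_{j_0}(x^\circ)/\xi_n^\circ$ there. So the value of $q_l^0$ at the base point has the form (4), with $c_l$ the value of $c_l'/(\rho\xi_n)$. This $c$ does not depend on $j_0$.

*Step 2: a Noetherian module.* The fields $X_j=\partial_{\xi_j}-(\xi_j/\xi_n)\partial_{\xi_n}$, $j<n$, commute and satisfy $X_je^{\xi\cdot x}=w_je^{\xi\cdot x}$. Introduce a central variable $\hbar$ of degree one. Let $\mathcal A$ be the algebra of operators on $\mathsf B[\hbar]$ generated by $\mathsf C[\hbar]$ and the degree-zero operators
$$Y_j=\hbar X_j+w_j.$$
Modulo $\hbar$, each $A\in\mathcal A$ acts as multiplication by an element $\bar A\in\mathsf O$, and every element of $\mathsf O$ arises in this way. These operators commute with polynomials in $(a,x)$. Hence $\mathcal M=\mathsf B[\hbar]/I[\hbar]$ is an $\mathcal A$-module.

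Filter $\mathcal M$ by degree in $x$. On $\operatorname{gr}\mathcal M$, the operator $Y_j$ induces multiplication by $w_j$. Moreover, $\operatorname{gr}\mathcal M$ is a quotient of $\mathsf B[\hbar]/(F(a,x))$, which is finite over the Noetherian ring $\mathsf O[\hbar]$. An ascending chain of $\mathcal A$-submodules of $\mathcal M$ therefore stabilizes, because the associated graded chain does.

*Step 3: lifting the relation.* Put
$$\mathcal M_j=\{v\in\mathcal M:\ \hbar^jv\in\mathcal A\cdot1\},$$
and choose $J$ with $\mathcal M_J=\mathcal M_{J+1}$. Take $S,A_0\in\mathcal A$ with $\bar S=\rho$ and $\bar A_0=\sigma$. By (5), $S\mathcal M\subset\mathcal A\cdot1+\hbar\mathcal M$. Iterating,
$$S^J\mathcal M\subset\mathcal A\cdot1+\hbar^J\mathcal M.$$
Since $\sigma\in I$, we have $A_01=\hbar v$ for some $v\in\mathcal M$. Write $S^Jv=A_11+\hbar^Jv'$. Then
$$\hbar^{J+1}v'=(S^JA_0-\hbar A_1)1,$$
so $v'\in\mathcal M_{J+1}=\mathcal M_J$. Hence $\hbar^Jv'=A_21$ for some $A_2\in\mathcal A$. The operator
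$$A=S^JA_0-\hbar(A_1+A_2)$$
satisfies $A1=0$ in $\mathcal M$ and $\bar A=\rho^J\sigma$. Its degree-zero component has the same two properties, and we replace $A$ by that component. In $\mathsf B[\hbar]$ we then have
$$A1=\sum_l\Big(\rho^Jq_l^0+\sum_{j\ge1}\hbar^jq_{l,j}\Big)g_l^a,$$
where the sums are finite and $q_{l,j}\in\mathsf B$ has degree $-j$.

*Step 4: clearing denominators.* At $\hbar=1$, we have $Y_j=e^{-\xi\cdot x}X_je^{\xi\cdot x}$, and $\xi_nX_j$ is a rotation field. Set $\hbar=1$ in $A$, replace each $Y_j$ by $X_j$, and multiply on the left by $(\xi_nF(a,\xi))^e$ for a large $e$. The resulting operator satisfies (3) with $\nu=e(\gamma+1)$ and $q_l^{\rm top}=(\xi_nF)^e\rho^Jq_l^0$. Step 1 now gives (4). ∎

These operators are needed only in the analysis. The estimator itself is a minimum-distance rule. For laws $P,P'$ with characteristic functions $\varphi,\varphi'$, put
$$D(P,P')^2=(2\pi)^{-n/2}\int|\varphi(t)-\varphi'(t)|^2e^{-|t|^2/2}\,dt.$$
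A *candidate* is a pair $(W',\pi')$, where $W'\subset\mathcal P_\gamma$ satisfies $\dim Z(W')\le n-2$, and $\pi'$ is a law on $(Z(W')\cap\mathbb B)\times[0,\infty)$.

> **Algorithm 1.**
> 1. Form the empirical law $\hat P_L$ of the sample.
> 2. Return a candidate $(\hat W,\hat\pi)$ that minimizes
> $$D(\hat P_L,P_{\pi'})-L^{-1/4}\dim W'$$
> to within $1/L$.

The criterion is continuous on a separable space, so the choice can be made measurably from a countable dense set.

## IV. Algorithm Convergence Analysis

**Lemma 2.** *Let $K$ be compact with $\mathcal H^{n-1}(K)=0$. Let $T$ be a distribution supported in $K$ whose Fourier transform vanishes on the sphere $|t|=k>0$. Then $T=(\Delta+k^2)U$ for a distribution $U$ supported in $K$. If $T$ is a measure, then $T=0$.*

*Proof.* Every projection of $K$ onto a hyperplane is null. So any segment has arbitrarily close parallel translates that avoid $K$, and $\mathbb R^n\setminus K$ is connected.

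The entire function $\hat T$ vanishes on the real sphere, hence on the connected complex manifold $\zeta\cdot\zeta=k^2$. Thus $\hat T/(k^2-\zeta\cdot\zeta)$ is entire. By [17, Theorem 7.3.2], this implies $T=(\Delta+k^2)U$ with $U$ compactly supported. Off $K$, the function $U$ is real analytic, and it vanishes near infinity. It therefore vanishes off $K$.

If $T$ is a measure, then $U$ is its convolution with a locally integrable fundamental solution. So $U$ is a locally integrable function supported in a null set, and $U=0$. ∎

**Lemma 3.** *Let $\pi$ be admissible, and let $(W_j,\pi_j)$ be candidates with $D(P_{\pi_j},P_\pi)\to0$. Then $\pi_j\to\pi$ weakly, and every subsequential limit of $W_j$ is contained in $W(\pi)$.*

*Proof.* Along a subsequence, $\pi_j\to\pi'$ weakly on $\mathbb B\times[0,\infty]$, and $Z(W_j)\cap\mathbb B\to K$ in Hausdorff distance.

Wongkew's theorem [18] bounds the volume of the $\delta$-neighborhood of $Z(W_j)\cap\mathbb B$ by $C(n,\gamma)\delta^2$ for $\delta\le1$, since these sets have codimension at least two and bounded degree. The bound passes to $K$. Hence $K$ is covered by $O(\delta^{2-n})$ balls of radius $\delta$, and $\mathcal H^{n-1}(K)=0$.

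Define $\mu'_k$ from $\pi'$ by (2), with $\Lambda(\infty)=0$. It is supported in $K$, and its Fourier transform agrees with that of $\mu_k$ on $|t|=k$. Lemma 2, applied to $K\cup\operatorname{supp}\mu$, gives $\mu'_k=\mu_k$ for every $k>0$. Letting $k\to0$ shows that $\pi'$ has no mass at $R=\infty$.

For each continuous $f$, the measure $\mathbb E[f(x);R\omega\in\cdot\,]$ now has the same Fourier transform under $\pi'$ and $\pi$. Thus $\pi'=\pi$. Finally, if $f_j\in W_j$ converge to $f$, then $\int f^2d\pi=\lim\int f_j^2d\pi_j=0$. ∎

The next lemma reads off the leading term of an operator along the null normals.

**Lemma 4.** *Let $\pi$ be admissible and $x^\circ\in\operatorname{supp}\mu$. Let $f_1,f_2\in W(\pi)$ have orthonormal gradients $\alpha,\beta$ at $x^\circ$. Let $\tau(x,\xi)$ be a polynomial of degree at most $\nu\ge1$ in $\xi$, and let $\tau^{\rm top}$ be its part of degree $\nu$. If*
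$$\int\tau(x,it)\,e^{it\cdot x}\,d\mu_{|t|}(x)=0\quad\text{for all }t, \tag{6}$$
*then $\tau^{\rm top}(x^\circ,\alpha+i\beta)=0$.*

*Proof.* Fix $k>0$ and define
$$T(\phi)=\int(\tau(x,\partial)\phi)(x)\,d\mu_k(x).$$
By (6) and Lemma 2, $T=(\Delta+k^2)U$, with $U$ supported in $\operatorname{supp}\mu$ and of some finite order $M$.

Near $x^\circ$, the set $\Sigma=\{f_1=f_2=0\}$ is a smooth manifold of codimension two that contains $\operatorname{supp}\mu$. Extend $\alpha,\beta$ to an orthonormal normal frame, and use the coordinates
$$x=p+z_1\alpha(p)+z_2\beta(p),\qquad p\in\Sigma.$$
This chart does not depend on $k$. If $\phi_j$ is a homogeneous polynomial of degree $j\ge1$ in $z$, with coefficients smooth in $p$, then
$$(\Delta+k^2)\phi_j=\Delta_z\phi_j+O(|z|^{j-1}). \tag{7}$$

Start with $\phi_\nu=\chi(p)(z_1+iz_2)^\nu$, where $\chi$ is smooth and compactly supported in the chart. Then $\Delta_z\phi_\nu=0$. The operator $\Delta_z$ maps homogeneous polynomials of degree $j$ onto those of degree $j-2$. By (7), we can therefore add terms $\phi_{\nu+1},\phi_{\nu+2},\dots$ that cancel the error one order at a time, with coefficients supported in $\operatorname{supp}\chi$.

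After finitely many steps and a cutoff in $z$, we obtain $\phi\in C_c^\infty$ such that all derivatives of $(\Delta+k^2)\phi$ up to order $M$ vanish on $\operatorname{supp}\mu$. A compactly supported distribution of order $M$ annihilates any function whose derivatives up to order $M$ vanish on its support [17, Theorem 2.3.3]. Hence $T(\phi)=0$.

On $\Sigma$, only the derivatives of order $\nu$ of $\phi_\nu$ contribute to $\tau(x,\partial)\phi$. Thus
$$0=T(\phi)=\nu!\int\chi(p)\,\tau^{\rm top}\big(p,\alpha(p)+i\beta(p)\big)\,d\mu_k(p).$$
Let $k\to0$. The identity then holds with $\mu$ in place of $\mu_k$, for every $\chi$. Since $x^\circ\in\operatorname{supp}\mu$, continuity gives the claim. ∎

**Lemma 5 (Lipschitz stability).** *Let $\pi$ be regular and $W=W(\pi)$. Let $(W_j',\pi_j')$ and $(W_j'',\pi_j'')$ be sequences of candidates that converge to $(W,\pi)$, with $W_j'\ne W_j''$. Then*
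$$\liminf_j\frac{D(P_{\pi_j'},P_{\pi_j''})}{d(W_j',W_j'')}>0.$$

*Proof.* Write $W_j'=W_{a'}$ and $W_j''=W_{a''}$, suppressing the index $j$, so that $a',a''\to0$. If the claim fails, then along a subsequence
$$\frac{D(P_{\pi_j'},P_{\pi_j''})}{\|a''-a'\|}\to0,\qquad \frac{a''-a'}{\|a''-a'\|}\to\eta\in(W^\perp)^r,\qquad\|\eta\|=1.$$

Fix an unobstructed point $x^\circ\in\operatorname{supp}\mu$ and an index $j_0$. Apply Lemma 1 with $\xi=it$. The operator $A^{a''}$ commutes with multiplication by $\Lambda(R|t|)$. For $\psi\in C_c^\infty(\mathbb R^n)$ and any law $\tilde\pi$, integration by parts and Fubini's theorem give
$$\int\big((A^{a''})^\top\psi\big)\,\varphi_{\tilde\pi}\,dt=\int\psi(t)\int\sum_lq_l(a'',x,it)\,g_l^{a''}(x)\,e^{it\cdot x}\Lambda(R|t|)\,d\tilde\pi\,dt. \tag{8}$$
No moment of $R$ is needed here.

Under $\pi_j''$, the right side is zero. Under $\pi_j'$, we have $g_l^{a''}(x)=(a_l''-a_l')(x)$ almost surely. By Cauchy–Schwarz, the two left sides differ by at most $C_\psi D(P_{\pi_j'},P_{\pi_j''})$.

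Subtract the two identities, divide by $\|a''-a'\|$, and pass to the limit. Since $\psi$ is arbitrary, (6) holds with
$$\tau(x,\xi)=\sum_lq_l(0,x,\xi)\,\eta_l(x).$$
Lemma 4 and (4) then show that, for every $j_0$,
$$\eta_{j_0}(x^\circ)=\lambda\;\xi^\circ\!\cdot\nabla g_{j_0}(x^\circ),\qquad\lambda=\sum_lc_l\eta_l(x^\circ).$$
Take the real linear combinations of these equations that correspond to $f_1$ and $f_2$. Their left sides are real, and their right sides are $\lambda$ and $i\lambda$. Hence $\lambda=0$.

Thus every $\eta_l$ vanishes at every unobstructed point of $\operatorname{supp}\mu$. By regularity, $\eta_l\in W\cap W^\perp=\{0\}$. This contradicts $\|\eta\|=1$. ∎

We can now prove the main result.

**Theorem 1.** *For every admissible $\pi$, almost surely $\hat\pi\to\pi$ weakly and $\hat W\to W(\pi)$. If $\mathcal K$ is a weakly compact set of regular laws on which $\dim W(\pi)$ is constant, then*
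$$\sup_{\pi\in\mathcal K}\ \mathbb E\,d\big(\hat W,W(\pi)\big)\le\frac{C_{\mathcal K}}{\sqrt L}\qquad\text{for all }L.$$

*Proof.* Put $e_L=D(\hat P_L,P_\pi)$, $r=\dim W(\pi)$ and $\hat r=\dim\hat W$. We have $\mathbb Ee_L^2\le1/L$. Changing one observation changes $e_L$ by at most $2/L$. McDiarmid's inequality and the Borel–Cantelli lemma therefore give $e_L=O(\sqrt{\log L/L})$ almost surely.

Comparison with the candidate $(W(\pi),\pi)$ yields
$$D(\hat P_L,P_{\hat\pi})\le e_L+(\hat r-r)L^{-1/4}+1/L. \tag{9}$$
For large $L$, the event $e_L\le L^{-1/4}/2$ thus forces $\hat r\ge r$. Also, (9) gives $D(P_{\hat\pi},P_\pi)\to0$ almost surely. Lemma 3 proves the first assertion.

For the second, we claim that there are $c,C>0$ such that, for all $\pi\in\mathcal K$ and all candidates $(W',\pi')$,
$$\dim W'>r\ \Longrightarrow\ D(P_{\pi'},P_\pi)\ge c, \tag{10}$$
$$\dim W'=r\ \Longrightarrow\ d(W',W(\pi))\le C\,D(P_{\pi'},P_\pi). \tag{11}$$
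The map $\pi\mapsto W(\pi)$ is continuous on $\mathcal K$, being the null space of a continuous matrix of constant rank. If either claim failed, there would be violating sequences with $\pi_j\to\pi\in\mathcal K$ and $D(P_{\pi_j'},P_{\pi_j})\to0$. For (10), this contradicts Lemma 3. For (11), Lemma 3 gives $(W_j',\pi_j')\to(W(\pi),\pi)$, and Lemma 5 gives the contradiction.

Let $L$ exceed a threshold depending only on $c$ and $N$. On the event $e_L\le L^{-1/4}/2$, (9) and (10) force $\hat r=r$. Then (9) and (11) give
$$d(\hat W,W(\pi))\le C(2e_L+1/L).$$
The complementary event has probability at most $4L^{-1/2}$, and $d\le1$. Taking expectations completes the proof. ∎

**Remark 1.** For a fixed regular support and sampling law, one constant serves all noise laws that obey a common tail bound on $R$, however slowly it decays. Such a family has compact closure.

**Remark 2.** The rate cannot be improved. Take a regular law supported in the interior of $\mathbb B$, with standard Gaussian noise, and let $\mathcal K$ consist of its small translates. Translation by $v$ costs at most $|v|^2/2$ in Kullback–Leibler divergence. In some direction it moves $W$ by at least $c|v|$, since otherwise $W$ would be closed under differentiation and would contain the constants. Le Cam's two-point bound gives a risk of order at least $L^{-1/2}$.

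## V. Regularity of Algebraic Sets

Let $V\subset\mathbb C^n$ be the Zariski closure of $\operatorname{supp}\mu$, and let $m$ be its dimension. It may be singular or reducible, with components of different dimensions. Call $\gamma$ *sufficient* if the homogeneous ideal of the projective closure of $V$ is generated in degrees at most $\gamma$. Every large $\gamma$ is sufficient.

**Theorem 2.**

*(a) If $n\ge2m+2$ and $\gamma$ is sufficient, then $\pi$ is regular.*

*(b) If $n\ge m+2$, $V$ lies in a real hyperplane and $\gamma$ is sufficient, then $\pi$ is regular.*

*(c) Let $2\le c\le n$. For Lebesgue-almost every $g\in(\mathcal P_\gamma)^c$, every $\pi$ whose marginal $\mu$ is absolutely continuous with respect to $\mathcal H^{n-c}$ on $Z(g)$ is regular.*

*Proof.* In (a) and (b), $Z(W(\pi))=V\cap\mathbb R^n$, so $\pi$ is admissible. The smooth points of $V$ in $\operatorname{supp}\mu$ are Zariski dense in $V$. It suffices to show that each such point $x$ is unobstructed. The gradients of $W(\pi)$ at $x$ span a real space $E$ of dimension at least $n-m$.

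(a) The null directions in the complexification of $E$ form a projective quadric of dimension at least $n-m-2\ge m$.

The cone $\{z:(z-x)\cdot(z-x)=0\}$ has $x$ as its only real point. Every component of $V$ has a Zariski dense set of real points, so no component other than $\{x\}$ lies in this cone. The null directions from $x$ to other points of $V$ therefore form a set of dimension at most $m-1$. The points of $V$ at infinity also form a set of dimension at most $m-1$. Both sets are empty if $m=0$.

Some null direction $\alpha+i\beta$, with $\alpha,\beta\in E$, avoids both sets. Nullity means that $\alpha$ and $\beta$ are orthogonal and of equal length, so we may normalize them. Since $\gamma$ is sufficient, conditions 1 and 2 follow.

(b) Let the hyperplane be $\{f_1=0\}$, with $f_1$ affine and $\alpha=\nabla f_1$ a unit vector. Choose a unit vector $\beta\in E$ orthogonal to $\alpha$. Then $f_1(x+s\xi)=s$ and $f_1^\gamma\in W(\pi)$, which gives both conditions.

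(c) Call $x$ *good* for $g$ if it is unobstructed for the span of the components of $g-g(x)$.

Fix $x$, and fix linearly independent values of $\nabla g_1(x)$ and $\nabla g_2(x)$. Gram–Schmidt gives combinations $f_1,f_2$ of $g_1-g_1(x)$ and $g_2-g_2(x)$ with orthonormal gradients, and a direction $\xi$. The polynomials $f_1(x+s\xi)/s$ and $f_2(x+s\xi)/s$ have constant terms $1$ and $i$.

Their other coefficients are the values at $\xi$ of arbitrary real forms of degrees $2,\dots,\gamma$. Evaluation at $\xi$ maps the real forms of degree $j$ onto $\mathbb C$, because the real form $\operatorname{Re}(\lambda(\bar\xi\cdot v)^j)$ takes the value $2^{j-1}\lambda$ at $\xi$. So, for almost every choice of coefficients, the two polynomials have degree $\gamma-1$ and no common root.

By Fubini's theorem, for almost every $g$, almost every $x$ is good. By the coarea formula and Sard's theorem, for almost every $z\in\mathbb R^c$, the set $g^{-1}(z)$ is empty or a manifold of dimension $n-c$, and $\mathcal H^{n-c}$-almost all its points are good. Absorbing $z$ into the constant terms of $g$ gives the same statement for $Z(g)$ and almost every $g$. Finally, $W(\pi)$ contains the components of $g$, and enlarging $W$ keeps a point of $Z(W)$ unobstructed. ∎

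**Remark 3.** Part (b) also covers the polynomial hypersurfaces of [1] after one extra measurement. Suppose that the noise is $\mathcal N(0,\sigma^2I)$ given $(x,\sigma)$, with an arbitrary joint law of $(x,\sigma)$. Read one coordinate twice, with conditionally independent errors. The points $(x,x_1)$ then lie in a hyperplane of $\mathbb R^{n+1}$, have codimension two, and carry isotropic noise. Theorem 1 applies.

## VI. Limits of Recovery

We first show that the bound $n\ge2m+2$ in Theorem 2(a) is exact.

**Theorem 3.** *Let $m+2\le n\le2m+1$ and $\gamma\ge3$. There is an admissible law $\pi_0$ on an $m$-dimensional algebraic set such that, for every weak neighborhood $\mathcal U$ of $\pi_0$,*
$$\sqrt L\ \inf_{\tilde W}\ \sup_{\pi}\ \mathbb E\,d\big(\tilde W,W(\pi)\big)\longrightarrow\infty.$$
*The infimum is over all estimators. The supremum is over admissible $\pi\in\mathcal U$ on $m$-dimensional sets with $\dim W(\pi)=\dim W(\pi_0)$. It suffices to use Gaussian noise with a random variance in $[1,2]$.*

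*Proof.* Write $x=(u,z)\in\mathbb R^{m+1}\times\mathbb R^{n-m-1}$, and put
$$V_s=\{|u|=\tfrac12+s,\ z=0\}\cup\{u=0\}.$$
Since $1\le n-m-1\le m$, this set has dimension $m$. It is cut out by the polynomials $u_jz_l$ and $(|u|^2-(\frac12+s)^2)u_j$.

Let $W_s\subset\mathcal P_\gamma$ be its space of vanishing polynomials. Rescaling $u$ shows that $\dim W_s$ is constant. Evaluating $(|u|^2-\frac14)u_1\in W_0$ on $V_s$ gives $d(W_s,W_0)\ge c|s|$ for small $s$.

Under $\pi_0$, half the mass is uniform on the sphere in $V_0$, and half is uniform on $\{u=0,\ |z|\le1\}$. The noise is $\mathcal N(0,vI)$, with $v$ uniform on $[1,2]$ and independent of $x$. Let $p$ be the density of $y$, and let $\dot p$ be its derivative with respect to the radius of the sphere.

Let $G_v$ be the $\mathcal N(0,vI)$ density. We have $p(y)\ge c\,e^{-|y|^2/3}$. The function $G_v(y-x)$ and each of its derivatives are $O(e^{-|y|^2/5})$, uniformly for $v\in[1,2]$ and bounded complex $x$. These bounds justify all the operations below in the Hilbert space $H=L^2(dy/p)$.

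For continuous $f$ on $\{|z|\le1\}\times[1,2]$, put
$$\mathsf Tf(y)=\iint f(z,v)\,G_v(y-(0,z))\,dz\,dv.$$
We claim that the range of $\mathsf T$ is dense in the subspace of $H$ that is invariant under orthogonal transformations of $u$.

Suppose that $hp$ is invariant and orthogonal to the range. Then
$$U(x,v)=\int h(y)\,G_v(y-x)\,dy$$
is entire in $x$, satisfies $2\partial_vU=\Delta U$, and vanishes on $\{u=0\}$ for $1<v<2$. By invariance, $U=\sum_j|u|^{2j}U_j(z,v)$ with $U_0=0$. The heat equation reads
$$(2j+2)(2j+m+1)\,U_{j+1}=(2\partial_v-\Delta_z)U_j.$$
Hence $U=0$, and uniqueness of Laplace transforms gives $h=0$. This proves the claim.

The function $\dot p$ is invariant. Given $\delta>0$, choose $f$ with $\|\dot p+\mathsf Tf\|_H\le\delta$. Since $\int\dot p=0$, we have $|\iint f|\le\delta$. The image under $\mathsf T$ of the uniform density is at most $2p$. So, after subtracting a constant from $f$, we have $\iint f=0$ and $\|\dot p+\mathsf Tf\|_H\le3\delta$.

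Define $\pi_s$ by changing the radius to $\frac12+s$ and adding $sf$ to the density of $(z,v)$ on the linear component. For small $s$, this is a law in $\mathcal U$ with $W(\pi_s)=W_s$. A Taylor expansion in $H$ gives
$$\chi^2(P_{\pi_s},P_{\pi_0})\le16\delta^2s^2.$$
Take $s=1/(8\delta\sqrt L)$. For large $L$, the two sample laws have $\chi^2$ divergence at most $e^{1/4}-1$, and hence total variation distance below $1/2$. Le Cam's bound gives a risk of at least $cs/8=c/(64\delta\sqrt L)$. The constant $c$ does not depend on $\delta$, and $\delta$ is arbitrary. ∎

In codimension one, even consistency is lost.

**Theorem 4.** *Take any finite collection of smooth domains in $\mathbb B$ that contain the origin, and any $q>0$. There is a radial density $g$, with finite $q$th moment, that has the following property. For each boundary $S$ in the collection, some model (1) has a positive sampling density on $S$ and gives $y$ the density $g$. All its conditional noise densities lie between $g/2$ and $3g/2$.*

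*Proof.* For one domain $\Omega$, let $G$ be the Green function of $-\Delta$ with pole $0$, and let $\mathcal G$ be the Dirichlet Green operator. The function $\mathcal GG$ has a weaker singularity than $G$ at $0$, is smooth elsewhere up to $S$, and vanishes on $S$. Hopf's lemma therefore gives $\mathcal GG\le CG$. We choose one $C$ for all the domains.

It follows that $0\le\mathcal G^jG\le C^jG$. The inward normal derivatives $h_j$ of $\mathcal G^jG$ on $S$ satisfy $0\le h_j\le C^jh_0$, where $h_0>0$ is the Poisson kernel at $0$. For smooth $f$, repeated use of Green's formula gives
$$f(0)=\sum_{j<J}\int_Sh_j\,(-\Delta)^jf+\int_\Omega(\mathcal G^{J-1}G)\,(-\Delta)^Jf. \tag{12}$$

Next we construct $g$. Let $w(y)=(1+|y|^2)^{-b}$ with $2b>n+q$. Let $\psi\ge0$ be a nonzero radial Schwartz function with compactly supported Fourier transform. Differentiating $|t|^{2j}\hat\psi(t)$ a fixed number of times gives
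$$\int(1+|z|^2)^b|\Delta^j\psi(z)|\,dz\le C_1^{j+1}.$$
Peetre's inequality shows that $w*\psi$ is comparable to $w$, and that $|\Delta^j(w*\psi)|\le C_2^j\,(w*\psi)$ for $j\ge1$. Normalizing and dilating $w*\psi$ gives a radial density $g$ with finite $q$th moment and
$$|\Delta^jg|\le(3C)^{-j}g\qquad(j\ge0).$$

Apply (12) to $f(x)=g(y-x)$. The remainder tends to zero, so
$$g(y)=\int_Sg_x(y-x)\,h_0(x)\,d\mathcal H^{n-1}(x),\qquad g_x=\sum_{j\ge0}\frac{h_j(x)}{h_0(x)}(-\Delta)^jg.$$
Each $g_x$ is radial and satisfies $|g_x-g|\le g/2$. It integrates to one, because $\int\Delta^jg=0$ for $j\ge1$. Sample $x$ with density $h_0$ on $S$, and add noise with density $g_x$. ∎

## VII. Conclusion

For algebraic sets of codimension at least two, rotation invariance can replace all knowledge of the noise, even when the noise law varies from point to point. The defining polynomials are then recoverable at the parametric rate for all sets when $n\ge2m+2$, and for generic complete intersections when $n\ge m+2$. Neither threshold can be lowered.

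The results have limits. They are statistical: Algorithm 1 is a nonconvex minimization, we do not claim the linear running time of [1], and the constant in Theorem 1 is not explicit. Our noise class includes the isotropic Gaussian case of [1], but not its noise uniform on a cube. Finally, regularity is proved sufficient but not necessary. The counterexample in Theorem 3 is reducible, and we do not know whether every irreducible set of codimension at least two admits the parametric rate.
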